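# Optimal Error Exponents of Social Machine Learning Under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social machine learning, $K$ agents train classifiers separately and then exchange beliefs over a graph to label a stream of observations. Separate training reveals nothing about the dependence among their observations. This paper determines what can be guaranteed for $M$ classes when that dependence is arbitrary. The benchmark is the minimax error exponent $E^\star$ of a fusion center, which the network attains by exchanging one number per pair of classes. Classifiers designed without coordination lose a factor $\Theta(K)$ in the worst case. For bounded likelihood ratios, one calibration step brings the loss of the usual belief recursion to $O(\log^2 M)$ for every $K$, and removes it for two classes. In large networks, no choice of classifiers improves the order $\log^2M$. For classifiers learned from limited data, we prove upper and lower bounds on the probability of error whose exponents match up to constants.

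**Keywords:** Social machine learning, dependent observations, multi-class classification, error exponent, non-asymptotic analysis

## 1. Introduction

Social learning lets a network identify a hidden state through local Bayesian updates and averaging among neighbors [1, 2]. The social machine learning (SML) strategy [3] replaces the likelihoods in these updates by separately trained classifiers. Hu, Bordignon, Kayaalp and Sayed [4] bounded its probability of error for two classes and finite data, and left the multi-class case open.

The model in [4] takes the agents' observations to be conditionally independent. Its experiments, however, give the agents patches of one image, and its analysis of the prediction phase uses only independence over time. Dependence among views is typical in applications, and separately trained agents cannot learn it. What performance can then be guaranteed at all? How much of it is lost by training separately, and how much by exchanging beliefs?

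We answer these questions in terms of the best exponent $E^\star$ that a fusion center can guarantee from the local models. The results hold on every strongly connected graph with a self-loop.

| Local classifiers | Message | Worst-case loss relative to $E^\star$ |
|---|---|---|
| Calibrated | One number per pair of classes | None (Theorem 1) |
| Uncoordinated | Belief vector | $\Theta(K)$ (Theorem 2) |
| Calibrated | Belief vector | $\Theta(\log^2M)$ for large $K$, none for $M=2$ (Theorem 3) |

Calibration uses only summaries of the local models and requires no joint observations. Theorems 4 and 5 treat classifiers learned from finite training sets. They give a multi-class SML strategy that succeeds whenever each pair of classes can be distinguished by some agent, together with a converse.

***Related works.*** Convergence rates for correlated agents with known likelihoods appear in [1], and social learning is compared with centralized detection in [5]. Multi-class schemes based on trained classifiers are proposed in [3, 6]. The recent work [7] allows dependent views and gives achievability bounds for two classes and a single test sample. To our knowledge, none of these works determines an optimal exponent under unknown dependence.

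The closest result is due to de Oliveira, Ishii and Lin [8]. For a single decision about a binary state, they show that the worst dependence produces the Blackwell supremum of the sources. They also decompose the decision into binary subproblems, each served by one source. Theorem 1 adapts their ideas to streams, in the spirit of least favorable pairs [9], and serves as our benchmark. Our main contributions are Theorems 2–5.

The proof of Lemma 1 is a directed, vector-valued form of the localization of electrical flows. Localization was discovered by Schild, Rao and Srivastava [10] and made sharp for undirected graphs by Gurel-Gurevich, Nachmias and Sachdeva [11]. The idea of controlling heat-kernel gradients by entropy comes from [11, 12].

*Notation:* Boldface denotes random observations and log-beliefs. Logarithms are natural, and $C$ and $M_0$ denote absolute constants whose values may change. A *coupling* of $K$ distributions is a joint distribution having them as marginals.

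## 2. The SML strategy with dependent observations

There are $K$ agents and a set of classes $\Gamma=\{1,\dots,M\}$, with $M\ge2$. Under class $\gamma$, an observation of agent $k$ has law $L_k(\cdot|\gamma)$ on a space $\mathcal H_k$. We call $L_k$ the *local model* of agent $k$.

### 2.1. Training phase

Training provides agent $k$ with bounded real scores $c_k(h,\gamma)$, which play the role of log-likelihoods. Section 3 considers unlimited training data, so that the local models are known. Section 4 considers finite training sets.

A design is *uncoordinated* if $c_k$ is a function of $L_k$ alone. This function may differ among agents and may depend on the network. A design is *calibrated* if the scores may depend on all the local models.

### 2.2. Prediction phase

Let $\gamma_0$ be the true class, and let $\mathbf h_i=(\mathbf h_{1,i},\dots,\mathbf h_{K,i})$ be the snapshot observed at time $i$.

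**Assumption 1 (Unknown dependence).** The snapshots are i.i.d. over time and independent of the training data. Their law is an arbitrary coupling of $L_1(\cdot|\gamma_0),\dots,L_K(\cdot|\gamma_0)$.

**Assumption 2 (Network).** The combination matrix $A=[a_{\ell k}]$ is left-stochastic and primitive. Its Perron vector $p$, with $Ap=p$ and $\sum_kp_k=1$, is known.

Bayesian updating with the scores, followed by geometric averaging, gives beliefs proportional to $\exp\boldsymbol\lambda_{k,i}(\gamma)$, where

$$\boldsymbol\lambda_{k,i}(\gamma)=\sum_{\ell=1}^K a_{\ell k}\big(\boldsymbol\lambda_{\ell,i-1}(\gamma)+c_\ell(\mathbf h_{\ell,i},\gamma)\big),\qquad \boldsymbol\lambda_{k,0}=0. \tag{1}$$

After $S$ observations, agent $k$ errs if $\boldsymbol\lambda_{k,S}(\gamma_0)\le\boldsymbol\lambda_{k,S}(\gamma)$ for some $\gamma\ne\gamma_0$. Let $P^e_{k,S}$ be the supremum of the probability of this event over $\gamma_0$ and over all couplings. The *guaranteed exponent* is

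$$E(c)\triangleq\liminf_{S\to\infty}-\frac1S\log\max_kP^e_{k,S}.$$

The graph enters our bounds through

$$\kappa\triangleq\max_{\ell,k}\sum_{t\ge1}\Big|\frac{[A^t]_{\ell k}}{p_\ell}-1\Big|<\infty .$$

Indeed, the input of agent $\ell$ at time $i$ has weight $[A^{S+1-i}]_{\ell k}$ in $\boldsymbol\lambda_{k,S}$. Hence, if each agent $\ell$ feeds $g_\ell/p_\ell$ into the recursion, the value held by agent $k$ at time $S$ is

$$\sum_{i=1}^S\sum_{\ell=1}^K g_\ell(\mathbf h_{\ell,i})+\mathbf e,\qquad |\mathbf e|\le\kappa\sum_\ell\sup|g_\ell|. \tag{2}$$

## 3. Error exponents of the SML strategy

The following assumption applies in this section only.

**Assumption 3 (Bounded likelihood ratios).** The sets $\mathcal H_k$ are finite and the likelihoods are positive. For some $\beta>0$, we have $L_k(h|\gamma)\le e^\beta L_k(h|\gamma')$ for all $k,h,\gamma,\gamma'$.

### 3.1. The benchmark

Fix two classes $\gamma\neq\gamma'$ and write $P_k=L_k(\cdot|\gamma)$ and $Q_k=L_k(\cdot|\gamma')$. For $t>0$, define

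$$G_k(t)\triangleq\sum_h\min\{P_k(h),tQ_k(h)\},\qquad G(t)\triangleq\min_kG_k(t).$$

Thus $G_k(t)$ is the Bayes risk of agent $k$ when the two errors have weights $1$ and $t$. Set

$$E^\star_{\gamma\gamma'}\triangleq-\inf_{0<\alpha<1}\log\Big[\alpha(1-\alpha)\int_0^\infty G(t)\,t^{\alpha-2}dt\Big],\qquad E^\star\triangleq\min_{\gamma\ne\gamma'}E^\star_{\gamma\gamma'}. \tag{3}$$

Let $k(u)$ be the smallest index minimizing $G_k(e^u)$. The *bands* $B_k=\{u:k(u)=k\}$ partition the real line. Each agent reports the part of its log-likelihood ratio that lies in its own band:

$$\phi_{\gamma\gamma'}(h_1,\dots,h_K)\triangleq\sum_{k=1}^K\int_0^{\log(P_k(h_k)/Q_k(h_k))}\mathbb 1_{B_k}(u)\,du. \tag{4}$$

In the *pairwise strategy*, the network accumulates $\phi_{\gamma\gamma'}$ as in (2), with one recursion for each pair. An agent selects a class that wins all its comparisons, and we count an error if there is none.

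**Theorem 1 (Minimax exponent).** *Suppose Assumptions 1–3 hold.*

*(i) There are couplings, one per class, for which no decision rule has an error exponent above $E^\star$, even if it sees all observations and knows the couplings.*

*(ii) For all $k$ and $S$, the pairwise strategy satisfies $P^e_{k,S}\le(M-1)\exp\{2\beta\kappa-SE^\star\}$.*

*Proof.* See Appendix A. ∎

For example, take two agents with Bernoulli observations, whose parameters under the two classes are $(0.5,0.05)$ and $(0.05,0.5)$. The first agent reports the positive part of its log-likelihood ratio, and the second reports the negative part of its own. They guarantee $E^\star\approx0.266$, whereas either agent alone attains about $0.169$.

### 3.2. The price of uncoordinated training

The bands require the agents to compare their risk curves. Without some coordination, nothing improves on the ordinary log-likelihoods by more than a constant factor in the worst case.

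**Theorem 2 (Uncoordinated designs).** *Suppose Assumptions 1–3 hold.*

*(i) The scores $c_k(h,\gamma)=p_k^{-1}\log L_k(h|\gamma)$ satisfy $E(c)\ge E^\star/K$.*

*(ii) For all $K,M\ge2$, every $\beta>0$, every $A$ and every uncoordinated design, there are local models with binary observations such that $E^\star>0$ and $E(c)\le72E^\star/K$.*

*Proof.* See Appendix B. ∎

The obstacle is that an agent cannot tell whether its information is unique or duplicated. In the example, which uses weak signals, half of the agents are copies of each other and outweigh the informative remainder.

### 3.3. The price of exchanging beliefs

For two classes, the pairwise strategy is an instance of (1). For more classes it generally is not, because log-belief ratios must sum to zero around every cycle of classes. The next lemma converts pairwise statistics into scores that satisfy this constraint.

**Lemma 1 (Calibration).** *Let $x_1,\dots,x_M\in\mathbb R^d$ have pairwise $\ell_\infty$ distances at least $\delta>0$, and put $r=\delta/(5\log M)$. There are affine functions $s_\gamma(y)=\langle w_\gamma,y\rangle+o_\gamma$ such that*

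$$s_\gamma(x_\gamma)-s_{\gamma'}(x_\gamma)\ge1+r\|w_\gamma-w_{\gamma'}\|_1\qquad\text{for all }\gamma\ne\gamma'. \tag{5}$$

*Proof.* See Appendix C. ∎

The radius $r$ depends on neither the dimension nor the diameter of the configuration. Finding the functions $s_\gamma$ is a linear program of size polynomial in $M$ and $d$.

To use the lemma, take a vector statistic $g(h)=\sum_\ell g_\ell(h_\ell)$. Its class means $x_\gamma$ do not depend on the coupling. Solve (5) for these means and set

$$c_\ell(h,\gamma)=p_\ell^{-1}\langle w_\gamma,g_\ell(h)\rangle+o_\gamma. \tag{6}$$

This step takes the place of the debiasing operation in [3, 4].

**Theorem 3 (Calibrated designs).** *Suppose Assumptions 1–3 hold.*

*(i) For all local models, there are scores such that*

$$E(c)\ge\frac{E^\star}{25(1+\beta)e^\beta\log^2M}.$$

*For $M=2$, there are scores with $E(c)=E^\star$.*

*(ii) For all $M\ge M_0$, $K\ge M(M-1)/2$ and $\beta>0$, there are local models with binary observations and $E^\star>0$ such that every $A$ and every choice of scores satisfy*

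$$E(c)\le\frac{C\,E^\star}{\log^2M}.$$

*This bound holds for one fixed family of couplings, even if the designer knows it.*

*Proof.* See Appendices D and E. ∎

Part (ii) places no restriction on the classifiers or the combination policy. The loss is therefore a property of recursion (1) itself. In its example, a single agent can settle each pairwise comparison with an exponent of order $\log^2M$ times the best that the whole network achieves with (1).

## 4. Non-asymptotic performance under limited data

We now drop Assumption 3. The feature spaces are arbitrary and the local models are unknown. Each agent has $N$ i.i.d. training samples from each class, and the training sets of different agents may be dependent. The probability $P^e_{k,S}$ now includes the randomness of training.

Agent $k$ has a class $\mathcal F_k$ of functions with values in $[-1,1]$. As usual, we assume that empirical maxima are attained and that the suprema below are measurable. Define the *separation* and the Rademacher complexity by

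$$\delta\triangleq\min_{\gamma\ne\gamma'}\max_k\sup_{f\in\mathcal F_k}|\mathbb E_\gamma f-\mathbb E_{\gamma'}f|,\qquad \rho\triangleq\max_{k,\gamma}\mathbb E\sup_{f\in\mathcal F_k}\Big|\frac1N\sum_{n=1}^N\mathbf r_nf(\widetilde{\mathbf h}_n)\Big|.$$

Here the $\widetilde{\mathbf h}_n$ are drawn from $L_k(\cdot|\gamma)$, and the $\mathbf r_n$ are independent uniform signs. Training has three steps.

1. For each pair of classes, each agent finds a function in $\mathcal F_k$ that maximizes the absolute difference between the two empirical class means.
2. For each pair, the agent with the largest difference announces the $M$ empirical class means of its function. The selected functions form the coordinates of $g$, and the announced means form vectors $\widehat x_1,\dots,\widehat x_M$.
3. All agents compute the same solution of (5) for these vectors and their minimum distance, and adopt the scores (6). If that distance is zero, the scores are arbitrary.

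No samples or classifiers leave an agent.

**Theorem 4 (Multi-class classification error).** *Let $m=\delta/(20\log M)>0$. Suppose that Assumptions 1 and 2 hold and $\rho\le m/4$. Then, for every agent $k$ and every $S\ge\kappa/m$,*

$$P^e_{k,S}\le KM\exp\Big\{-\frac{Nm^2}8\Big\}+(M-1)\exp\Big\{-\frac{Sm^2}2\Big\}. \tag{7}$$

*Proof.* See Appendix D. ∎

The margin in [4] is a Perron-weighted average, so it shrinks when uninformative agents join the network. The exponents in (7) depend only on the best agent for each pair of classes.

**Corollary 1 (Sample complexity).** *Suppose that each $\mathcal F_k$ consists of $\pm1$-valued functions and has VC dimension at most $d\ge1$. For $0<\varepsilon<1/2$, we have $P^e_{k,S}\le\varepsilon$ whenever*

$$N\ge\frac{C\log^2M}{\delta^2}\Big(d+\log\frac{KM}\varepsilon\Big),\qquad S\ge\frac{C\log^2M}{\delta^2}\log\frac M\varepsilon+\frac{C\kappa\log M}\delta.$$

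*Proof.* Use the standard bound $\rho\le C\sqrt{d/N}$ [13] in Theorem 4. ∎

**Theorem 5 (Converse under limited data).** *Let $M\ge M_0$, $K\ge M(M-1)/2$ and $0<\delta\le1/288$. Take $\mathcal H_k=\{\pm1\}$ and $\mathcal F_k=\{h\mapsto h\}$. There is a finite family of joint models, all with separation at least $\delta$, with the following property. Consider any procedure that computes scores from $N$ complete snapshots of each class. For every $A$, $k$ and $S$, some model in the family has*

$$P^e_{k,S}\ge\frac1{CM^2}\exp\Big\{-\frac{C\delta^2\min\{N,S\}}{\log^2M}\Big\}.$$

*Proof.* See Appendix E. ∎

The exponent $\delta^2\min\{N,S\}/\log^2M$ in (7) is therefore optimal for recursion (1) up to an absolute constant, even if the agents pool their training data. In particular, for $\varepsilon\le M^{-3}$, both $N$ and $S$ must be at least of order $\delta^{-2}\log^2M\,\log(1/\varepsilon)$.

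## 5. Concluding remarks

Under unknown dependence, SML has two distinct worst-case costs. Uncoordinated training costs a factor of order $K$ in the error exponent, and calibration removes this dependence on $K$. Exchanging beliefs costs a factor of order $\log^2M$ in large networks, and pairwise messages remove it.

Two questions remain open. We have not determined the loss of calibrated designs jointly in $K$ and $M$ when $K$ is small. We also do not know whether the dependence on $\beta$ in Theorem 3(i) is necessary.

## Appendix A. Proof of Theorem 1

Fix $\gamma\ne\gamma'$ and write $\phi=\phi_{\gamma\gamma'}$.

*The least favorable pair.* The function $G$ is concave and piecewise linear. It equals $t$ for $t\le e^{-\beta}$ and $1$ for $t\ge e^\beta$. Let $t_1,\dots,t_n$ be its breakpoints, let $Q^\star(j)$ be the drop in slope at $t_j$, and put $P^\star(j)=t_jQ^\star(j)$. Then

$$G(t)=\sum_j\min\{P^\star(j),tQ^\star(j)\},$$

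and $P^\star,Q^\star$ are probability vectors. Their log-likelihood ratio $U(j)=\log t_j$ lies in $[-\beta,\beta]$. For $x>0$,

$$\alpha(1-\alpha)\int_0^\infty\min\{x,t\}\,t^{\alpha-2}dt=x^\alpha.$$

The bracket in (3) therefore equals $Z(\alpha)\triangleq\sum_jP^\star(j)^\alpha Q^\star(j)^{1-\alpha}$. Thus $E^\star_{\gamma\gamma'}$ is the Chernoff information of $(P^\star,Q^\star)$. By Chernoff's theorem [14], this is the best exponent of the larger error probability in testing $P^\star$ against $Q^\star$.

*Converse.* Blackwell's theorem for dichotomies [15] states that if $G(t)\le G_k(t)$ for all $t>0$, then some Markov kernel maps $P^\star$ to $P_k$ and $Q^\star$ to $Q_k$. Feed one hidden variable, with law $P^\star$ or $Q^\star$, into these $K$ kernels. This produces couplings for $\gamma$ and $\gamma'$ that can be simulated from the hidden variable. Hence no test between them has exponent above $E^\star_{\gamma\gamma'}$. Choosing the pair that attains $E^\star$ proves (i).

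*Achievability.* We claim that every convex differentiable $F:\mathbb R\to\mathbb R$ and all couplings satisfy

$$\mathbb E_\gamma F(\phi)\le\mathbb E_{P^\star}F(U),\qquad\mathbb E_{\gamma'}F(\phi)\le\mathbb E_{Q^\star}F(U). \tag{8}$$

Let $U_k=\log(P_k(h_k)/Q_k(h_k))$ and $\chi(u)=\mathbb 1\{u<U_{k(u)}\}$. Definition (4) reads

$$\phi=\int\big(\chi(u)-\mathbb 1\{u<0\}\big)du,$$

so $\chi(u)-\mathbb 1\{u<\phi\}$ integrates to zero. Moreover, for every $u$,

$$\big(F'(u)-F'(\phi)\big)\big(\chi(u)-\mathbb 1\{u<\phi\}\big)\ge0.$$

Integrating gives

$$F(\phi)-F(0)\le\int F'(u)\big(\chi(u)-\mathbb 1\{u<0\}\big)du. \tag{9}$$

For all but finitely many $t=e^u$, we have

$$G_k'(t)=Q_k(U_k>u),\qquad G_k(t)-tG_k'(t)=P_k(U_k\le u),$$

and the same identities relate $G$ to $(P^\star,Q^\star)$. Outside a finite set, $G$ and $G_{k(u)}$ have the same value and derivative at $t$. Therefore $\mathbb E_\gamma\chi(u)=P^\star(U>u)$ and $\mathbb E_{\gamma'}\chi(u)=Q^\star(U>u)$ for almost every $u$. Taking expectations in (9) proves (8).

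By (8), both $\mathbb E_\gamma e^{-(1-\alpha)\phi}$ and $\mathbb E_{\gamma'}e^{\alpha\phi}$ are at most $Z(\alpha)$. The bands are disjoint and $|U_k|\le\beta$, so the error term in (2) is at most $2\beta\kappa$. By Markov's inequality, the comparison fails under either class with probability at most $e^{2\beta\kappa}Z(\alpha)^S$. Optimizing over $\alpha$ and taking a union bound over the $M-1$ competitors proves (ii). ∎

## Appendix B. Proof of Theorem 2

*Part (i).* By (2), the log-belief ratio between $\gamma$ and $\gamma'$ is the sum of all local log-likelihood ratios, up to a bounded term. For any coupling, Hölder's inequality gives

$$\mathbb E_\gamma\exp\Big\{-\frac{1-\alpha}K\sum_kU_k\Big\}\le\prod_k\Big(\sum_hP_k(h)^\alpha Q_k(h)^{1-\alpha}\Big)^{1/K}.$$

The exponent of this comparison is thus at least $1/K$ times the Chernoff information of the product couplings. That information is at least $E^\star_{\gamma\gamma'}$, because the test in Appendix A attains $E^\star_{\gamma\gamma'}$ for these couplings.

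*Part (ii).* Consider local models of types $j=1,\dots,K2^K$. In type $j$, the observation is a bit $h\in\{0,1\}$ whose mean under class $\gamma$ is

$$\theta_j+(2\gamma-3)\eta\sqrt{\theta_j},\qquad\theta_j=4^{-j}.$$

The variable $Z_j=(h-\theta_j)/\sqrt{\theta_j}$ has mean $(2\gamma-3)\eta$. We let $\eta\to0$, so Assumption 3 eventually holds. All error terms below are uniform over the finitely many assignments of types to agents.

When agent $k$ has type $j$, its design satisfies

$$p_k\big(c_k(h,2)-c_k(h,1)\big)=w_{kj}Z_j+o_{kj}$$

for some real numbers $w_{kj}$ and $o_{kj}$. Let $T_j$ consist of $\lceil K/2\rceil$ agents with the largest values of $w_{kj}$, and let $m_j=\min_{k\in T_j}w_{kj}$. By the pigeonhole principle, $K$ types share the same set $T$. Among them, choose $j_0$ with the largest $m_j$.

Give type $j_0$ to all agents in $T$. Give the remaining agents distinct types from the other $K-1$. Denote the resulting coefficients by $w_k$ and $o_k$. Then $w_k\ge m_{j_0}$ on $T$ and $w_k\le m_{j_0}$ off $T$.

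*The design has a small exponent.* Put $T^+=\{k\in T:w_k>0\}$ and $W=\sum_{k\in T^+}w_k$. The construction gives $\sum_kw_k\le2W$.

If $T^+$ is empty, then all $w_k\le0$. The log-belief ratio of class 2 to class 1 is then non-increasing in every observation. Under product couplings, the observations are stochastically larger in class 2. The two error probabilities therefore sum to at least one, and $E(c)=0$.

Otherwise, let the agents in $T^+$ observe the same bit, and let all other observations be independent. Suppose that $\sum_ko_k\le0$. Under class 2, the increment $\sum_kp_k(c_k(\cdot,2)-c_k(\cdot,1))$ has mean at most $2\eta W$. Lowering the mean of the common bit by $3\eta\sqrt{\theta_{j_0}}$ makes this mean negative, so that an error occurs with probability tending to one. By the standard change of measure, $E(c)$ is at most the Kullback–Leibler divergence of this modification:

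$$E(c)\le\frac{9\eta^2}{2(1-\theta_{j_0})}+o(\eta^2)\le(6+o(1))\eta^2.$$

If $\sum_ko_k>0$, use class 1 and raise the mean instead.

*The benchmark is large.* Choose $n=\lfloor K/2\rfloor+1$ agents of distinct types. For $\gamma>\gamma'$, let $Y$ be the sum of their variables $Z_j$ minus $n(\gamma+\gamma'-3)\eta$. Its mean is at least $n\eta$ under $\gamma$ and at most $-n\eta$ under $\gamma'$.

Every coupling satisfies $\mathbb EZ_jZ_{j'}\le2^{-|j-j'|}+o(1)$, so $\mathbb EY^2\le3n+o(1)$. A Taylor expansion gives

$$\max\big\{\mathbb E_\gamma e^{-\eta Y/3},\ \mathbb E_{\gamma'}e^{\eta Y/3}\big\}\le1-n\eta^2/6+o(\eta^2).$$

The converse in Appendix A now implies $E^\star\ge(n/6-o(1))\eta^2$. Since $n>K/2$, the claim follows for small $\eta$. ∎

## Appendix C. Proof of Lemma 1

In this appendix, $a,b,v,z$ denote classes and $\|\cdot\|$ is the $\ell_\infty$ norm. It suffices to find affine functions with $s_a(y)>s_b(y)$ for all $b\ne a$ and all vertices $y$ of the cube $\|y-x_a\|\le r$. Scaling them then gives (5).

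*Duality.* Suppose that this finite system of strict homogeneous inequalities has no solution. By Gordan's theorem, a convex combination of the linear forms $s\mapsto s_a(y)-s_b(y)$ vanishes identically. Grouping its terms by ordered pairs gives a probability vector $(\mu_{ab})_{a\ne b}$ and vectors $\xi_{ab}$ with $\|\xi_{ab}\|\le r$, such that

$$\sum_{a,b}\mu_{ab}(s_a-s_b)(x_a+\xi_{ab})=0\qquad\text{for all affine }s_1,\dots,s_M.$$

The coefficients of $o_v$ and $w_v$ must vanish, so

$$\sum_b\mu_{vb}=\sum_a\mu_{av}\triangleq\nu_v,\qquad\sum_a\mu_{av}(x_a-x_v)=\sum_b\mu_{vb}\xi_{vb}-\sum_a\mu_{av}\xi_{av}. \tag{10}$$

The first identity says that $\mu$ is a circulation. Each connected component of its support is therefore strongly connected. Restrict to one component and renormalize, which preserves (10).

*A heat-kernel representation.* Define the irreducible Markov generator

$$(\mathcal Lf)_v=\frac1{\nu_v}\sum_a\mu_{av}(f_a-f_v).$$

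Its stationary law is $\nu$. Its adjoint $\mathcal L^*$ in $L^2(\nu)$ is obtained by reversing all edges. Put $q_t(v,z)=[e^{t\mathcal L}]_{vz}/\nu_z$ and

$$D_t(v)=\sum_{a,b}\mu_{ab}|q_t(a,v)-q_t(b,v)|,\qquad D^*_t(v)=\sum_{a,b}\mu_{ab}|q_t(v,a)-q_t(v,b)|.$$

By (10),

$$(e^{t\mathcal L}\mathcal Lx)_v=\sum_{a,b}\mu_{ab}\big(q_t(v,a)-q_t(v,b)\big)\xi_{ab},$$

and this vector has norm at most $rD_t^*(v)$. As $t\to\infty$, the function $e^{2t\mathcal L}x$ tends to a constant. Integrating its derivative gives

$$x_a-x_b=-2\int_0^\infty\sum_v\nu_v\big(q_t(a,v)-q_t(b,v)\big)(e^{t\mathcal L}\mathcal Lx)_v\,dt.$$

Taking norms and averaging with respect to $\mu$, we obtain

$$\delta\le\sum_{a,b}\mu_{ab}\|x_a-x_b\|\le2r\sum_v\nu_v\int_0^\infty D_t(v)D_t^*(v)\,dt. \tag{11}$$

*Entropy.* Fix $v$ and let $f=q_t(\cdot,v)$. Then $\dot f=\mathcal Lf$, $\sum_z\nu_zf_z=1$, and $f>0$ for $t>0$. The relative entropy $H(t)=\sum_z\nu_zf_z\log f_z$ is nonnegative, and $H(0)=\log(1/\nu_v)$. Since both marginals of $\mu$ equal $\nu$,

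$$-H'(t)=\sum_{a,b}\mu_{ab}(f_b-f_a)\log f_b=\sum_{a,b}\mu_{ab}f_a\log\frac{f_a}{f_b}\ge\frac12D_t(v)^2.$$

The last step is Pinsker's inequality for the probability vectors $(\mu_{ab}f_a)$ and $(\mu_{ab}f_b)$. Hence

$$\int_0^\infty D_t(v)^2dt\le2\log(1/\nu_v).$$

The function $q_t(v,\cdot)$ evolves under $\mathcal L^*$, so the same bound holds for $D_t^*(v)$. The Cauchy–Schwarz inequality in (11) now gives

$$\delta\le4r\sum_v\nu_v\log(1/\nu_v)\le4r\log M=\tfrac45\delta,$$

which is a contradiction. ∎

## Appendix D. Proof of Theorems 3(i) and 4

Suppose that the scores (6) are built from a solution of (5) with centers $x_\gamma$. Let $\bar{\mathbf g}=S^{-1}\sum_ig(\mathbf h_i)$. By (2), and because $A$ is left-stochastic,

$$\boldsymbol\lambda_{k,S}(\gamma)=S\,s_\gamma(\bar{\mathbf g}+\mathbf e),\qquad\|\mathbf e\|_\infty\le\kappa R/S,$$

where $R$ is the largest value of $\sum_\ell\sup|g_{\ell,j}|$ over the coordinates $j$. Inequality (5), applied in both directions, implies $w_{\gamma_0}\ne w_\gamma$. Let $w=(w_{\gamma_0}-w_\gamma)/\|w_{\gamma_0}-w_\gamma\|_1$. By (5), an error in favor of $\gamma$ requires

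$$\langle w,\bar{\mathbf g}-x_{\gamma_0}\rangle\le-r+\kappa R/S. \tag{12}$$

*Proof of Theorem 3(i).* The assertion for $M=2$ follows from Theorem 1. For general $M$, we may assume $E^\star>0$.

Fix a pair $\gamma,\gamma'$ and use the notation of Appendix A. Applying (8) to $F(u)=\pm u$ gives

$$J\triangleq\mathbb E_\gamma\phi-\mathbb E_{\gamma'}\phi=\mathbb E_{P^\star}U-\mathbb E_{Q^\star}U=\mathbb E_{P^\star}\big[U(1-e^{-U})\big].$$

By Jensen's inequality, $-\log Z(\alpha)$ is at most both $(1-\alpha)\mathbb E_{P^\star}U$ and $-\alpha\mathbb E_{Q^\star}U$. Therefore $J\ge4E^\star$.

For $|u|\le\beta$ we have $u^2\le(1+\beta)u(1-e^{-u})$. Thus (8) gives $\mathbb E_\gamma\phi^2\le(1+\beta)J$ for every coupling of class $\gamma$.

Now let $\pi$ be a coupling for any class. By Assumption 3, the marginals of $e^{-\beta}\pi$ are dominated by the $L_k(\cdot|\gamma)$. Adding $1-e^{-\beta}$ times the product of the normalized remainders completes $e^{-\beta}\pi$ to a coupling for class $\gamma$. Consequently,

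$$\mathbb E_\pi\phi^2\le(1+\beta)e^\beta J.$$

Let $g$ have one coordinate $\phi/J$ for each pair. Its class means are at mutual $\ell_\infty$ distance at least $1$, so Lemma 1 applies with $r=1/(5\log M)$. Since $|\phi|\le\beta$ and $\|w\|_1=1$, every class and every coupling satisfy

$$\mathbb E\langle w,g\rangle^2\le\frac{(1+\beta)e^\beta}{4E^\star},\qquad|\langle w,g\rangle|\le\frac\beta{4E^\star}.$$

Bernstein's inequality, applied to (12), gives

$$E(c)\ge\frac{r^2E^\star}{(1+\beta)e^\beta/2+\beta r/3}\ge\frac{r^2E^\star}{(1+\beta)e^\beta}.\qquad∎$$

*Proof of Theorem 4.* Consider the event that all empirical class means, over all agents and all $f\in\mathcal F_k$, are within $m$ of their expectations. For one agent and one class, symmetrization bounds the expected largest deviation by $2\rho\le m/2$. McDiarmid's inequality and a union bound show that the event fails with probability at most $KMe^{-Nm^2/8}$.

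On this event, the centers $\widehat x_\gamma$ are at mutual distance at least $\delta-2m\ge3\delta/4$. Hence $r\ge3m$. Each center is also within $m$ of the true class mean of $g$.

Condition on the training data. Since $R\le1$ and $S\ge\kappa/m$, inequality (12) implies

$$\langle w,\bar{\mathbf g}-\mathbb E_{\gamma_0}g\rangle\le-m.$$

The variables $\langle w,g(\mathbf h_i)\rangle$ are independent and lie in $[-1,1]$. By Hoeffding's inequality, this event has probability at most $e^{-Sm^2/2}$. Summing over $\gamma\ne\gamma_0$ proves (7). ∎

## Appendix E. Proof of Theorems 3(ii) and 5

**Lemma 2 (A hard configuration).** *For $M\ge M_0$, there are vectors $x_1,\dots,x_M$, a $14$-regular graph on a nonempty subset of $\Gamma$, and signed coordinate vectors $e_{vu}=-e_{uv}$, with a separate coordinate for each edge, such that*

$$\|x_v\|_1\le3\log M,\qquad\|x_v-x_u\|_1\ge\frac{\log M}{12}\quad\text{for all }v\ne u\text{ in }\Gamma,$$

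*and every vertex $v$ of the graph satisfies*

$$\sum_{u\sim v}(x_v-x_u-e_{vu})=0. \tag{13}$$

*Proof.* For every large prime $q\equiv1\pmod4$, Lubotzky, Phillips and Sarnak [16] construct a connected $14$-regular graph with $n\le q^3$ vertices, girth $g\ge2\log_{13}q$, and second largest adjacency eigenvalue at most $2\sqrt{13}$. For large $M$, the prime number theorem in arithmetic progressions supplies such a $q$ in $[M^{1/3}/2,M^{1/3}]$. Then $n\le M$ and $g\ge(\log M)/4$.

Let $B$ be the signed edge–vertex incidence matrix, and let $\Delta=B^\top B$. The spectral gap of $\Delta$ is at least $14-2\sqrt{13}>6$. Put $x_v=B\Delta^\dagger\mathbb 1_v$, where $\Delta^\dagger$ is the pseudoinverse. Let $e_{vu}$ be the component of $B\mathbb 1_v$ on the edge $vu$. Then

$$\sum_{u\sim v}(x_v-x_u)=B\Delta^\dagger\Delta\mathbb 1_v=B\mathbb 1_v,$$

which is (13). Since $x_v=\int_0^\infty B(e^{-t\Delta}\mathbb 1_v-\mathbb 1/n)\,dt$, we also have

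$$\|x_v\|_1\le14\int_0^\infty\min\{2,\sqrt n\,e^{-6t}\}\,dt\le\tfrac73(\log n+1)\le3\log M.$$

The vector $x_v-x_u$ is the unit electrical current from $v$ to $u$. By the maximum principle, the current on any edge is at most the potential difference between $v$ and $u$. The spectral gap bounds this difference by $2/6$.

An electrical current is acyclic, so it decomposes into simple paths from $v$ to $u$ with weights summing to one. Its $\ell_1$ norm is the weighted average of their lengths. At most one of these paths is shorter than $g/2$, and that path has weight at most $1/3$. Hence $\|x_v-x_u\|_1\ge g/3$.

Finally, assign to each of the remaining $M-n$ classes a new coordinate vector multiplied by $\log M$. ∎

*The models.* Let $0<\delta\le1/288$ and $\tau=24\delta/\log M$. Assign one agent $\ell$ to each pair $\{v,u\}$, with a sign vector $\sigma_\ell$ satisfying

$$|\langle\sigma_\ell,x_v-x_u\rangle|=\|x_v-x_u\|_1.$$

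Any further agents have $\sigma_\ell=0$.

In the *nominal model*, a snapshot of class $v$ is generated from a hidden vector $\mathbf z$. This vector is uniform on the $28$ points $\pm e_{vu}$, $u\sim v$, and is zero if $v$ lies outside the graph. Given $\mathbf z$, the observations $\mathbf h_\ell\in\{\pm1\}$ are independent, with means

$$\langle\sigma_\ell,\tau x_v+\mathbf z/2\rangle\in[-3/4,3/4].$$

The marginal means $\tau\langle\sigma_\ell,x_v\rangle$ have magnitude at most $72\delta$. The separation is at least $2\delta$.

For each ordered edge $(v,u)$, define a *tilted model* by moving probability $\tau/2$ from $\mathbf z=e_{vu}$ to $\mathbf z=-e_{vu}$ in class $v$ only. The means in that class become $\tau\langle\sigma_\ell,y_{vu}\rangle$, where

$$y_{vu}=x_v-e_{vu}/2.$$

For large $M$, every hidden value retains probability at least $1/56$, and the separation remains at least $\delta$. By data processing, the two laws of a snapshot of class $v$ satisfy

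$$\chi^2(\text{tilted}\,\|\,\text{nominal})\le14\tau^2,\qquad\chi^2(\text{nominal}\,\|\,\text{tilted})\le28\tau^2. \tag{14}$$

*Every choice of scores has a bad edge.* Fix $A$, $k$, $S$ and the scores. Every function of a binary observation is affine. Hence, when the observations have means $\tau\langle\sigma_\ell,y\rangle$, the expectation of $\boldsymbol\lambda_{k,S}(v)$ is an affine function $F_v(y)$.

Identity (13) says that $\sum_{u\sim v}y_{vu}=\sum_{u\sim v}y_{uv}$. Summing over ordered edges,

$$\sum_{(v,u)}\big(F_v(y_{vu})-F_u(y_{vu})\big)=\sum_v\sum_{u\sim v}\big(F_v(y_{vu})-F_v(y_{uv})\big)=0.$$

Some ordered edge $(v,u)$ is therefore *bad*: the variable $X=\boldsymbol\lambda_{k,S}(v)-\boldsymbol\lambda_{k,S}(u)$ has nonpositive mean when the stream follows the corresponding tilted law of class $v$.

*A bad edge causes an error with constant probability.* Up to a constant, $X$ is a sum over time of independent variables of the form $Y=\sum_\ell b_\ell\mathbf h_\ell$. Write $Y-\mathbb EY=Y_1+Y_2$, where $Y_1=\mathbb E[Y|\mathbf z]-\mathbb EY$.

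Each hidden value has probability at least $1/56$, so $\mathbb EY_1^4\le56(\mathbb EY_1^2)^2$. Given $\mathbf z$, the variable $Y_2$ is a sum of independent centered terms bounded by $2|b_\ell|$, with variances at least $7b_\ell^2/16$. Hence $\mathbb EY_2^4\le C(\mathbb EY_2^2)^2$.

Since $\operatorname{Var}Y=\mathbb EY_1^2+\mathbb EY_2^2$, the fourth central moment of $Y$ is at most $C_1(\operatorname{Var}Y)^2$ for an absolute constant $C_1\ge3$. This inequality is preserved under independent sums, so it holds for $X_0=X-\mathbb EX$. The Hölder and Cauchy–Schwarz inequalities give

$$\sqrt{\mathbb EX_0^2/C_1}\le\mathbb E|X_0|=2\,\mathbb E\max\{-X_0,0\}\le2\sqrt{\mathbb EX_0^2\;\mathbb P(X_0\le0)}.$$

Thus $\mathbb P(X\le0)\ge1/(4C_1)$ on a bad edge. This also holds if $X$ is constant.

*Change of measure.* Train the scores on nominal data. There are at most $14M$ ordered edges, so some fixed edge $(v,u)$ is bad with probability at least $1/(14M)$. Let $\mathbb H$ be the law under which the training data are nominal and the stream follows the tilted law of class $v$ for this edge. Then

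$$\mathbb H(X\le0)\ge\frac1{56C_1M}.$$

For any law $\mathbb P$ dominating $\mathbb H$, the Cauchy–Schwarz inequality gives

$$\mathbb H(X\le0)^2\le\mathbb P(X\le0)\big(1+\chi^2(\mathbb H\|\mathbb P)\big).$$

If $\mathbb P$ uses the nominal model in both phases, then (14) bounds the last factor by $e^{14\tau^2S}$. If $\mathbb P$ uses the tilted model in both phases, the bound is $e^{28\tau^2N}$. In each case the true class is $v$, so $X\le0$ is an error. One of the two models therefore has error probability at least

$$(56C_1M)^{-2}\exp\{-28\tau^2\min\{N,S\}\}.$$

This proves Theorem 5.

For Theorem 3(ii), take the nominal model with $\delta$ small enough that $(1+72\delta)/(1-72\delta)\le e^\beta$. Assumption 3 then holds. The bound for the nominal model gives $E(c)\le14\tau^2$ for all scores.

On the other hand, the agent assigned to a pair sees means that differ by at least $2\delta$. Comparing its sample mean with their midpoint attains exponent at least $\delta^2/2$ under every coupling, by Hoeffding's inequality. The converse in Appendix A gives $E^\star\ge\delta^2/2$, and hence $E(c)\le CE^\star/\log^2M$. ∎
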